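# When Does an Optimal Toolkit Stop Changing?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Francetich and Kreps show that, under two genericity conditions, a Bayesian who chooses toolkits optimally eventually keeps one toolkit for good. We ask how far this result can be strengthened. Scale payoffs so that, under each hypothesis, each toolkit's daily payoff has range at most one and the best mean payoff is at most one. Suppose that, under each hypothesis, the means of any two toolkits differ by at least γ. For discount factors δ ≥ 1/2 and margins γ ≤ 1/256, we show that the worst-case expected number of changes of toolkit is, up to absolute constants,

$$\frac{1}{\gamma(1-\delta)}+\frac{1}{\gamma^{2}\sqrt{1-\delta}}.$$

The worst case is over all finite numbers of tools and hypotheses and all rental costs. The examples that attain it satisfy the genericity conditions. If suboptimal toolkits may tie, the unique optimal strategy can change toolkits forever, and the property that every optimal strategy settles almost surely is $\Pi^1_1$-complete. Hence no arithmetical condition on the data characterizes it.

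## 1. Introduction

When a dynamic problem is too hard to solve, it may still be possible to say where the solution ends up. In models of experimentation, the usual conclusion is that behavior settles down. It is tempting to use this conclusion as a diagnostic. A repair shop that keeps revising the list of machines it rents, or a manager who keeps reshuffling a team, seems not to be optimizing. But a limit theorem supports no such inference until we know how much revising an optimizer might do.

We study this question in the model of Francetich and Kreps (2014), hereafter FK. Each day a decision maker rents a set of tools, observes the values of those tools only, and updates her beliefs over finitely many hypotheses. FK's Proposition 3 says that she eventually keeps a single toolkit, provided that each hypothesis has a unique best toolkit and that the mean payoff of any nonempty toolkit identifies the hypothesis. FK regard the second requirement as unnatural. They conjecture that it is enough for different toolkits to have different means under each hypothesis.

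Suppose those means differ by at least γ, in the units described in the abstract, and let $H=1/(1-\delta)$. For δ ≥ 1/2, we show that the expected number of changes is at most a constant times

$$\max\{H/\gamma,\ \sqrt H/\gamma^2\},$$

however many tools and hypotheses there are. Our main result is that, for γ ≤ 1/256, this bound cannot be improved, even under FK's original assumptions. The first term comes from alternating between two sources of information whose payoffs are known. The second, which is the larger when $H<\gamma^{-2}$, comes from alternating between tools that she cannot yet rank.

We then drop the margin, keeping a unique best toolkit under each hypothesis. Optimal behavior can now trace out an arbitrary computation, and there is no checkable necessary and sufficient condition for settling.

The examples are not meant to be realistic. Those behind the lower bound use dependent tools, very many hypotheses, and rents high enough to deter blind trials. We do not determine the worst case when these features are restricted, or when δ < 1/2.

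Results on the long-run behavior of optimal experimenters go back to Rothschild (1974); see also Easley and Kiefer (1988) and Brezzi and Lai (2000). The closest work is Rosenberg, Solan, and Vieille (2009). They give a tight bound on the total immediate payoff that an optimal strategy sacrifices, and deduce settling in bandit problems. Their argument already yields the qualitative part of FK's conjecture, and identity (3.1) below is a version of their bound. A change of toolkit need involve no immediate sacrifice, however, so their bound does not count changes. Arumugam, Xu, and Van Roy (2024) obtain unending exploration using infinitely many actions and unbounded rewards, whereas all our data are finite.

For partially observed decision processes, undecidability of the optimal value problem is due to Madani, Hanks, and Condon (2003). Models in which the hidden parameter never moves, as here, are in several respects more tractable (Bordais and Raskin 2026). Our encoding of constraints by squares has precedents for probabilistic automata (see Bell 2019), and the route from infinite computations to high undecidability follows Harel (1986).

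Section 2 sets out the model, and Section 3 states the two bounds. Section 4 presents the examples behind the lower bound. Section 5 treats problems without a margin. The longer proofs are in the appendix.

## 2. Formulation

There is a finite set $X$ of tools, and tool $x$ rents for $c_x>0$. Value vectors $v_0,v_1,\ldots\in R_+^X$ are i.i.d. with one of finitely many finitely supported laws $\mu_i$, over which the decision maker has a strictly positive prior $\pi^0$. At date $t$ she chooses $K_t\subseteq X$, observes $v_t(x)$ for $x\in K_t$, and receives

$$W(v_t,K_t)=U\big((v_t(x)1_{K_t}(x))_{x\in X}\big)-\sum_{x\in K_t}c_x .$$

Here $U$ is nonnegative and nondecreasing. All our examples use $U^{\rm MAX}(v)=\max_x v(x)$. She maximizes expected payoffs discounted by $\delta\in(0,1)$.

### Some notation

Write $w_i(K)$ for the mean of $W(v,K)$ under $\mu_i$, and put $w_i^*=\max_K w_i(K)$ and $w(\pi,K)=\sum_i\pi_iw_i(K)$. Let $\pi^t$ be the posterior at date $t$. Let $V(\pi)$ be $(1-\delta)$ times the optimal value, so that

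$$V(\pi)=\max_K\big\{(1-\delta)w(\pi,K)+\delta\,\mathbf E[V(\pi')\mid\pi,K]\big\},\tag{2.1}$$

where $\pi'$ is the next posterior. A strategy is optimal if and only if it almost surely chooses a maximizer in (2.1) at every date (Blackwell 1965). Randomization does not raise the value, and strategies are pure unless we say otherwise. Since she can keep any toolkit forever, $V(\pi)\ge w(\pi,K)$ for all $K$. In particular, $V\ge0$.

Let $S$ be the number of dates $t\ge1$ with $K_t\ne K_{t-1}$. A strategy *settles* if $S<\infty$ almost surely.

### Three conditions and a margin

FK use three conditions.

**Condition A.** *Each hypothesis has a unique best toolkit.*

**Condition B.** *If $i\ne j$ and $K\neq\emptyset$, then $w_i(K)\ne w_j(K)$.*

**Condition C.** *If $i\ne j$ and $K$ is best under $\mu_i$ or $\mu_j$, then $W(v,K)$ has different laws under the two.*

Their Proposition 3 assumes A and B. We say that a problem has *margin* $\gamma\in(0,1]$ if

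$$|w_i(K)-w_i(K')|\ge\gamma\quad\text{for all } i \text{ and all } K\ne K'.$$

To fix units, call a problem *normalized* if, under each $\mu_i$, each $W(v,K)$ is confined to an interval of length one and $w_i^*\le1$. The interval may depend on $i$ and $K$, so a wrong toolkit may be very costly. Any problem covered by FK's conjecture becomes a normalized problem with some margin once $U$ and the rents are rescaled.

## 3. How Often the Toolkit Changes

The upper bound rests on one observation. If two toolkits are known to differ, the chance to compare them is worth a definite amount, whatever her beliefs.

**Lemma 1.** *In a normalized problem with margin γ, for every $\pi$ and all $K\ne K'$,*

$$V(\pi)\ \ge\ \frac{w(\pi,K)+w(\pi,K')}2+\epsilon,\qquad\text{where }\ \epsilon:=\frac{\delta^2\gamma\min\{1,\gamma\sqrt H\}}{320}.$$

She can test the two for about $H$ dates and keep the apparent winner. The details are in the appendix.

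Let $G=\sum_i\pi^0_iw_i^*-V(\pi^0)$ be the amount by which she falls short of clairvoyance. In a normalized problem, $G\le1$.

**Proposition 1.** *In a normalized problem with margin γ, for any $\delta\in(0,1)$, every optimal strategy satisfies*

$$\mathbf E[S]\ \le\ \frac{320\,G}{\delta^2}\max\Big\{\frac H\gamma,\ \frac{\sqrt H}{\gamma^2}\Big\}.$$

*Almost surely, from some date on, she keeps one toolkit and it is her unique myopic optimum.*

*Proof.* Put $V_t=V(\pi^t)$, and define the nonnegative quantities

$$L_t=V_t-w(\pi^t,K_t),\qquad L_t'=V_{t+1}-w(\pi^{t+1},K_t).$$

By (2.1), $\delta(\mathbf E_tV_{t+1}-V_t)=(1-\delta)L_t$, where $\mathbf E_t$ conditions on the history at date $t$. Since $\mathbf EV_t\le\sum_i\pi_i^0w_i^*$, summing gives

$$\sum_t\mathbf EL_t=\delta H\lim_t(\mathbf EV_t-V_0)\le\delta HG.\tag{3.1}$$

Posteriors form a martingale, so $\mathbf E_tL_t'=L_t+\mathbf E_tV_{t+1}-V_t=L_t/\delta$. If $K_{t+1}\ne K_t$, Lemma 1 at $\pi^{t+1}$ gives $L'_t+L_{t+1}\ge2\epsilon$. Therefore $2\epsilon\,\mathbf E[S]\le(1+\delta)HG$, which implies the bound.

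By (3.1), almost surely $L_t<\epsilon$ for all large $t$. At such dates Lemma 1 gives $V_t-w(\pi^t,K)\ge2\epsilon-L_t>L_t$ for every $K\ne K_t$, so $K_t$ is the unique myopic optimum. ∎

The test behind Lemma 1 is crude, and one might expect a finer argument to do better. In the worst case it cannot.

**Proposition 2.** *There is an absolute constant $\kappa>0$ with the following property. For every $\delta\in[1/2,1)$ and $\gamma\in(0,1/256]$, there is a normalized problem with $U=U^{\rm MAX}$ and margin γ, satisfying Conditions A, B, and C, in which every optimal strategy has*

$$\mathbf E[S]\ \ge\ \kappa\max\Big\{\frac H\gamma,\ \frac{\sqrt H}{\gamma^2}\Big\}.$$

The conclusion concerns every optimal strategy, so the changes cannot be avoided by breaking ties sensibly.

## 4. Two Examples

We describe the examples first as games in which she carries at most one tool per day. Both assume δ ≥ 1/2.

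Each game has a *prize tool*, which pays 1 per day but is unavailable until she draws a winning *ticket*. Tickets win independently with probability ρ. They are produced by pairs of tools called *probes*. If the two probes of a pair have been used $n$ and $n'$ times, the pair has produced

$$n+n'+\min\{n,n'\}\tag{4.1}$$

tickets. So a probe yields two tickets if it has been used less often than its partner, and one otherwise.

Rule (4.1) does not look like i.i.d. sampling. The appendix shows how to reproduce it as accurately as we like in FK's model, by letting a tool's value carry a random share of a secret in the sense of Shamir (1979).

**Example 4.1.** Let $\gamma\le1/128$ and $\rho=16\gamma/H$. There is one pair of probes, with sure net payoffs γ and 2γ.

She would like to use the better-paying probe first. But moving it forward by a day gains only about $\gamma/H$, and delaying a ticket by a day costs about ρ. So she keeps the two counts level until she wins, which takes about $H/\gamma$ days.

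**Example 4.2.** Put $b=125\gamma$ and assume $b\sqrt H\le1/50$. Let

$$\theta=1/250,\qquad\rho=16b^2/\sqrt H,\qquad M=\lfloor1/(4b)\rfloor.$$

There are levels $\ell=1,\ldots,M$, with independent, unknown, fair signs $\sigma_\ell$. Each level has four tools. Any of them, when carried, shows a fresh signal $\xi\in\{-1,1\}$ with mean $b\sigma_\ell$. Their payoffs are as follows.

| Tools at level ℓ | Net payoffs | Tickets |
|---|---|---|
| Two workers | $\ell b+\xi/4$ and $\ell b-\xi/4$ | None |
| Two probes | $\ell b+\theta\xi$ and $\ell b-\theta\xi$ | Rule (4.1), counted within the level |

At first only level 1 is available. Each use of a tool at level $\ell<M$ makes level $\ell+1$ available with probability $b^2$, independently of everything else.

The sum of the signals at a level is a random walk. When it is far from zero, she uses the worker it favors. When it is within $\sqrt H$ of zero, neither worker offers much, so she probes, again keeping the counts level. The walk spends about $\sqrt H/\gamma$ days in that band at each level, and there are about $1/\gamma$ levels.

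**Lemma 2.** *In Example 4.1, every optimal strategy has $\mathbf E[S]>H/(64\gamma)$. In Example 4.2, every optimal strategy has $\mathbf E[S]>\kappa_0\sqrt H/\gamma^2-1$, for an absolute constant $\kappa_0>0$.*

In both examples, whatever the signs, the tools' mean payoffs lie in $[\gamma,1]$ and are at least γ apart.

## 5. Doing Without a Margin

Condition A separates the best toolkit from the others. That is not enough, because she may never find the best one. She may instead stay among several compromise toolkits that tie under the hypotheses she thinks likely. Her choice among them is then governed by hypotheses whose probabilities are vanishing, and these can be made to carry out a computation.

A *counter graph* is a finite directed graph with a starting vertex and finitely many integer counters, initially zero. Each edge adds a fixed integer vector to the counters. An edge may also have a *guard*, which requires a specified counter to be zero before the edge is taken. A sequence of edges is *legal* if it is a path from the starting vertex that respects all guards.

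**Lemma 3.** *Fix a rational $\delta\in(0,1)$. From a counter graph with at least one infinite legal sequence, one can compute a problem with rational data and $U=U^{\rm MAX}$, satisfying Conditions A and C, whose tools include the edges. Certain observations, called news, identify the hypothesis. A strategy is optimal if and only if it carries the edges of an infinite legal sequence, one per day, until news arrives, and then carries the best toolkit forever. With positive probability, news never arrives.*

**Example 5.1.** Take a cycle of two edges, with no counters. The construction gives five hypotheses and seven tools. Optimal play is unique, and with probability 2/5 she changes her toolkit every day forever.

Recall that a set of integers is $\Pi^1_1$ if it can be defined by a universal quantifier over functions followed by an arithmetical formula. It is $\Pi^1_1$-*complete* if, in addition, every such set reduces to it computably. A complete set is neither decidable nor definable in first-order arithmetic.

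**Proposition 3.** *Fix a rational $\delta\in(0,1)$. Among problems with rational data and $U=U^{\rm MAX}$ that satisfy Conditions A and C, the set of those in which every optimal strategy settles is $\Pi^1_1$-complete.*

Conditions A and B, and the condition FK conjecture, can be checked by inspecting a table of means. Further sufficient conditions can no doubt be found. By Proposition 3, no effectively generated list of checkable conditions will cover all the problems in which the conclusion holds.

## Appendix

### Proof of Lemma 1

Let $k=2j+1$ be the largest odd integer not exceeding $H$. Then $k\ge H/3$ and $\delta^{2k}\ge\delta^{2H}\ge\delta^2e^{-2}$.

Consider the following randomized strategy. In each of $k$ pairs of dates, carry $K$ once and $K'$ once, in an order set by a fair coin. Let $Y$ be the payoff from $K$ less that from $K'$. Convert $Y$ to a random sign whose conditional mean is $Y/4$, truncated to $[-1,1]$. (This rounding device is standard; see Agrawal and Goyal 2012.) Then keep $K$ forever if the majority of the $k$ signs is positive, and $K'$ otherwise.

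Fix $\mu_i$ and suppose, by symmetry, that $\Delta=w_i(K)-w_i(K')\ge\gamma$. The support of $Y$ lies in an interval of length 2. If it lies in $[-4,4]$, each sign has mean $\Delta/4$. Otherwise it lies above 2, and the mean is at least 1/2. In either case the mean is at least $\gamma/4$.

Let $f(p)$ be the expected majority of $k$ independent signs with mean $p$. Then $f(0)=0$ and

$$f'(p)=k\binom{2j}{j}4^{-j}(1-p^2)^j\ge0.$$

We have $\binom{2j}j4^{-j}\ge(2k)^{-1/2}$, and $(1-p^2)^j\ge1/2$ for $0\le p\le k^{-1/2}$. Hence $f(p)\ge\min\{1,p\sqrt k\}/3$ for $p\ge0$.

On the first $2k$ dates the strategy earns, in expectation, the average of the two means. Afterwards it earns at least $(\gamma/2)f(\gamma/4)$ more. Its normalized gain over the average is therefore at least

$$\frac{\delta^2\gamma}{6e^2}\min\Big\{1,\frac{\gamma\sqrt H}{4\sqrt3}\Big\}\ \ge\ \epsilon.$$

Now average over $i$. ∎

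### Proof of Lemma 2

In both examples $\rho H\le1/8$. After a win she carries the prize tool forever, so only earlier behavior is at issue.

*Step 1: She uses the highest available level.* In Example 4.1 the value is positive, so the empty toolkit is strictly suboptimal.

In Example 4.2, let $u$ be the unnormalized value when she is restricted to the highest available level $\ell$ until she wins. It depends only on $\ell$ and on the history at that level. Always choosing the better worker shows that $(1-\delta)u\ge\ell b$. A lower-level tool, or the empty toolkit, has mean at most $\ell b-3b/4$, wins with probability at most $2\rho$, and otherwise leaves $u$ unchanged. Such a choice is worth at most

$$\ell b-3b/4+\delta u+2\rho H<u,$$

because $2\rho H\le0.64b$. So $u$ solves the unrestricted Bellman equation, and these choices are strictly suboptimal.

The signals and promotions therefore form a process that is independent of the tickets and unaffected by her remaining choices. A *plan* specifies her choices as functions of this process, conditional on not having won.

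Take any history without a win and call its date 0. An optimal plan minimizes $\mathbf E\sum_t\omega_tr_t$. Here $r_t\in[1/2,1]$ is one minus the posterior mean payoff of the tool chosen at $t$, and

$$\omega_t=\delta^t(1-\rho)^{\text{number of tickets drawn at dates }0,\ldots,t-1}.$$

The weight $\omega_{t+1}$ is known at date $t$, and $\omega_{t+1}/\omega_t\ge1-1/H-2\rho\ge1-5/(4H)$. Put $q_t=\omega_t-\omega_{t+1}\ge0$. Since $H\ge2$,

$$q_t\le\frac{2\omega_t}H,\qquad\omega_{t+1}\ge\frac{\omega_t}3,\qquad\sum_{t\ge1}\omega_t\ge\frac H2\,\omega_1\ge\frac H6.\tag{A.1}$$

*Step 2: An exchange argument.* Suppose that at date 0 a plan uses a probe $P$ that has been used strictly more often than its partner $P'$. Let $D_t$ be the posterior mean payoff of $P$ less that of $P'$. This is a bounded martingale, constant once their level is left. Let $s$ bound the size of its increments. We claim that the plan is not optimal if

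$$\frac{2|D_0|}H+s\sqrt{\frac2H}<\frac\rho6.\tag{A.2}$$

Let $\tau\le\infty$ be the first date at which the plan uses $P'$, and put $\omega_\infty=0$. Modify the plan by using $P'$ at date 0 and $P$ at date $\tau$. By (4.1), the modified plan has drawn exactly one more ticket before each of the dates $1,\ldots,\tau$, and the same number thereafter. Writing $\tilde r_t$ for its shortfalls, the objective changes by

$$D_0-\mathbf E[\omega_\tau D_\tau]-\rho\,\mathbf E\sum_{t=1}^\tau\omega_t\tilde r_t.\tag{A.3}$$

Put $\Omega=\mathbf E\sum_{t<\tau}\omega_t\ge1$. By (A.1), the last term of (A.3) subtracts at least $\rho\Omega/6$.

Because $\omega_{t+1}$ is known at date $t$, we have $\mathbf E_t[\omega_tD_t-\omega_{t+1}D_{t+1}]=q_tD_t$. Summing over $t<\tau$,

$$D_0-\mathbf E[\omega_\tau D_\tau]=\mathbf E\sum_{t<\tau}q_tD_t.$$

Similarly, with $Y_t=(D_t-D_0)^2$, we have $\mathbf E_t[\omega_tY_t-\omega_{t+1}Y_{t+1}]\ge q_tY_t-s^2\omega_t$. Since $Y_0=0$, summing gives $\mathbf E\sum_{t<\tau}q_tY_t\le s^2\Omega$. Also $\mathbf E\sum_{t<\tau}q_t\le2\Omega/H$. By the Cauchy–Schwarz inequality,

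$$\mathbf E\sum_{t<\tau}q_tD_t\le\Omega\Big(\frac{2|D_0|}H+s\sqrt{\frac2H}\Big).$$

So (A.2) makes (A.3) negative, which proves the claim.

*Step 3: Example 4.1.* Here $s=0$ and $2|D_0|/H=\rho/8$, so (A.2) holds. Until she wins, she therefore uses different probes at dates $2j$ and $2j+1$. She has drawn $3j+1$ tickets before the latter date, so

$$\mathbf E[S]\ge\sum_{j\ge0}(1-\rho)^{3j+1}\ge\frac{1-\rho}{3\rho}>\frac H{64\gamma}.$$

*Step 4: When she probes in Example 4.2.* Let $Z$ be the sum of the signals seen at the current level, and define λ by $\tanh\lambda=b$, so that $\lambda\le2b$. The posterior mean of the next signal is $m=b\tanh(\lambda Z)$. Thus $|m|\le2b^2|Z|$, and one signal moves $m$ by at most $2b^2$.

Replace a worker at date 0 by a probe, leaving later choices unchanged. This costs at most $|m|/2$ today. It adds at least one ticket before every later date, which saves at least $\rho H/12$ by (A.1). So she probes whenever $|m|<\rho H/6$, and in particular whenever $|Z|\le\sqrt H$.

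Conversely, replace a probe at date 0 by the better worker. This gains at least $(1/4-\theta)|m|\ge|m|/5$ today. It removes at most two tickets before every later date, which costs at most $2\rho H$. So she probes only if $|m|\le10\rho H$.

Whenever she probes, then, $|D_0|=2\theta|m|\le20\theta\rho H$, and we may take $s=4\theta b^2$. The left side of (A.2) is less than $41\theta\rho<\rho/6$. Hence the two counts at a level never differ by more than one, and no probe is used three days running. If $N$ is the total number of probing dates, it follows that

$$S\ge N/2-1.\tag{A.4}$$

*Step 5: Counting the probing dates.* Below, $\kappa_1$ and $\kappa_2$ are positive absolute constants. Condition on her reaching a level $\ell<M$ without a win. Generate that level's signals in advance, with partial sums $Z_t$, and let $t\le t_0:=1/(64b^2)$.

Given the signals, the probability that $t$ days later she is still at this level and has not won is at least $1-b^2t-2\rho t\ge1/3$. Writing $\mathbf P_0$ for the law of a fair random walk,

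$$\mathbf P(Z_t=z)=(1-b^2)^{t/2}\cosh(\lambda z)\,\mathbf P_0(Z_t=z)\ge\tfrac12\mathbf P_0(Z_t=z).$$

By Stirling's formula, $\mathbf P_0(|Z_t|\le\sqrt H)\ge\kappa_1\sqrt{H/t}$ for $t\ge H\ge2$. Since $H\le t_0/2$, we may sum over $t_0/2\le t\le t_0$. By Step 4, the expected number of probing dates at this level is at least $\kappa_2\sqrt H/b$.

If she reaches level $M$ without a win with probability at least 1/2, then

$$\mathbf E[N]\ge\frac{M-1}2\cdot\frac{\kappa_2\sqrt H}b\ge\frac{\kappa_2\sqrt H}{16b^2}.$$

Otherwise she wins with probability at least 1/2. That probability is at most $2\rho\,\mathbf E[N]$, so $\mathbf E[N]\ge1/(4\rho)=\sqrt H/(64b^2)$. In either case (A.4) completes the proof. ∎

### Proof of Proposition 2

*Step 1: An approximation principle.* Consider a discounted game with finitely many actions and observations per date, in which every optimal strategy has $\mathbf E[S]>a$. Let $S_T$ count changes through date $T$. The optimal strategies form a compact set in the product topology, and $\mathbf E[S_T]$ is continuous on this set and nondecreasing in $T$. So there are $T$ and $a'>a$ such that $\mathbf E[S_T]\ge a'$ for all of them. The same then holds for every strategy, randomized or not, that chooses Bellman maximizers through date $T$.

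There are finitely many histories through date $T$. At these histories, every nonmaximizing action falls short by at least some $g>0$. Suppose that a second problem can be coupled with the game through date $T$, up to payoff-irrelevant noise, outside an event of sufficiently small probability. Suppose also that, at the coupled histories, corresponding action values differ by less than $g/2$. Then its optimal strategies choose maximizers of the original game at those histories, and so they too have $\mathbf E[S]>a$.

*Step 2: The hypotheses.* Take either example, with $T$ as in Step 1. Choose an integer $J>T$ and a prime $p>J+2$.

Make two copies, labeled 1 and 2, of the prize tool and of each level above the first. In each case one copy is *real* and the other consists of *duds*, as determined by independent fair coins. The tools of the first level are real.

A hypothesis specifies these coins and the signs $\sigma_\ell$. For each pair of probes and each $j\le J$, it also specifies the following, drawn independently given the coins:

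- Three tickets $a_j,a'_j,a''_j$ in the field $\mathbb F_p$. Each equals the label of the real prize tool with probability ρ, and is zero otherwise.
- A uniform key $k_j\in\mathbb F_p$.
- Two polynomials $f_j,f_j'$ of degree less than $j$, with coefficients in $\mathbb F_p^2$. Their nonconstant coefficients are uniform, and
$$f_j(0)=(a_j,k_j),\qquad f'_j(0)=(a'_j,a''_j-k_j).$$

This defines a prior with finite support.

Given the hypothesis, each real tool produces a *display*, independently across tools and dates. In Example 4.2, a display at level $\ell$ includes the signal ξ. For $\ell<M$ it also includes, with probability $b^2$, the label of the real copy of level $\ell+1$. In both examples, the first probe of a pair displays a uniform $z\in\mathbb F_p\setminus\{0\}$ and the values $f_1(z),\ldots,f_J(z)$. The second probe does the same with the $f'_j$.

Consider the $n$th use of the first probe, where $n\le J$ and its points $z$ have all been distinct. Polynomial interpolation gives three cases:

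- For $j<n$, the value $f_j(z)$ is determined by earlier displays.
- For $j>n$, it is uniform and independent of the past and of all constant terms.
- For $j=n$, it is in bijection with $f_n(0)$, given the earlier displays.

The same holds for the second probe. Either of $k_n$ and $a''_n-k_n$ is uniform noise by itself, and together they reveal $a_n''$. So, apart from noise, $n$ and $n'$ uses reveal exactly the tickets $a_j$ for $j\le n$, $a'_j$ for $j\le n'$, and $a''_j$ for $j\le\min\{n,n'\}$. This is rule (4.1).

*Step 3: Values and rents.* Number the tools $x=1,2,\ldots$ and put $c_x=2^xC$, where $C=2H+5$. A dud has value zero. A real tool with display $d$ has value

$$c_x+r(d)\pm\eta(d),$$

where $r(d)$ is its payoff in the example and the sign is an independent fair coin. Choose the numbers $\eta(d)\in(0,1/4)$ so that the value determines the display. Merge any hypotheses that give the same law.

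Under a given hypothesis, let $x(K)$ be the highest-numbered real tool in $K$. It always has the highest value in $K$. Hence $w_i(K)$ is the mean payoff of $x(K)$ in the example, less the rent on $K\setminus\{x(K)\}$. If $K$ has no real tool, read that mean as zero and that set as $K$.

If two distinct toolkits have different sets $K\setminus\{x(K)\}$, the rents on those sets differ by at least $2C$, so the toolkits' means differ by at least $2C-1$. Otherwise they have different $x(K)$, and their means differ by at least γ. So the problem has margin γ. It is also normalized, since each payoff has range at most one and $w_i^*=1$.

Suppose she has so far carried only the empty toolkit or single tools known to be real. Any tool whose label has not been revealed is then a dud with probability 1/2. So carrying such a tool, a known dud, or several tools has immediate expected payoff at most $2-C/2<-H$. Unnormalized continuation values lie in $[0,H]$, so these choices are strictly suboptimal. She therefore uses only the actions available in the example.

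From a history of length at most $T$ with no repeated point, Step 2 couples this problem with the example until date $J$. The coupling fails only if a point repeats, which has probability at most $J^2/(p-1)$. Corresponding action values thus differ by

$$O\Big(H\big[\delta^{J-T}+J^2/(p-1)\big]\Big).$$

Take $J$ large and then $p$ large. By Step 1, the bounds of Lemma 2 hold for the toolkit problem.

*Step 4: The genericity conditions.* Given $\gamma\le1/256$, carry out this construction with $2\gamma$ in place of γ. Choose distinct numbers $s_i\in(0,1)$. Perturb $\mu_i$ so that, with probability ζ each day, all values are raised by $s_i$.

This adds $\zeta s_i$ to $w_i(K)$ for every nonempty $K$. The margin $2\gamma$ is preserved, because every negative mean was below $-2$. Condition B holds for all but finitely many ζ. As $\zeta\to0$, posteriors and action values converge at each history of the unperturbed problem, so Step 1 preserves the lower bounds for small ζ.

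Now halve all values and rents. The problem is normalized and has margin γ, which implies Condition A. Condition C follows from B, since every best toolkit is nonempty.

*Step 5: Choosing the example.* Example 4.1 always gives $\mathbf E[S]>H/(128\gamma)$. Example 4.2 applies when $250\gamma\sqrt H\le1/50$, and gives $\mathbf E[S]>\kappa_0\sqrt H/(4\gamma^2)-1$.

If Example 4.2 does not apply, or if $\kappa_0\sqrt H/(4\gamma^2)<2$, then $\sqrt H/\gamma^2$ is at most an absolute constant times $H/\gamma$, and Example 4.1 suffices. Otherwise use whichever example gives the larger bound. ∎

### Proof of Lemma 3

Label the vertices with distinct positive integers, giving the starting vertex label 1. For any finite sequence $h$ of edges, let $R(h)$ be the product, over its edges, of the head's label divided by the tail's. Let $Z_k(h)$ be 2 raised to the total increment of counter $k$. For an edge $e$, put

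$$P_e(h)=\big(R(h)-\text{label of the tail of }e\big)^2+\big(Z_k(h)-1\big)^2,$$

where the second term is present only if $e$ has a guard, on counter $k$. If $h$ is legal, $R(h)$ is the label of its last vertex. So for legal $h$, the sequence $he$ is legal if and only if $P_e(h)=0$.

Let $g_1,\ldots,g_I$ list the functions $1,R,R^2$ and all the $Z_k,Z_k^2$. Each is positive and multiplicative over the edges of $h$. Expanding the squares gives $P_e=\sum_ia_{ie}g_i$ with rational $a_{ie}$. Choose positive rationals β and η such that $\lambda_{ie}:=\beta g_i(e)\le1/2$ and $\eta|a_{ie}|<1/2$ for all $i$ and $e$. Define

$$m_{ie}=4^i-(1-\delta\lambda_{ie})-\eta a_{ie},\qquad y_{ie}=\frac{m_{ie}}{1-\lambda_{ie}}.$$

Then $m_{ie}\in(4^i-2,4^i)$. The numbers $y_{ie}$ lie in the intervals $(4^i-2,\,2\cdot4^i)$, which are disjoint for different $i$.

There are $I+2$ equally likely hypotheses. The tools are the edges and one *specialist* for each hypothesis. All rent for $c=Y(1+2H)$, where $Y=2\cdot4^{I+2}$. Values are independent given the hypothesis:

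- Under hypothesis $i\le I$, edge $e$ has value $c$ with probability $\lambda_{ie}$. Otherwise it has value $c+y_{ie}$, which is news and identifies $i$.
- Under the last two hypotheses, every edge always has value $c$.
- Specialist $i$ has value $c+4^i$ under hypothesis $i$, and zero under all others.

Under each hypothesis its specialist alone is the unique best toolkit, and Conditions A and C follow.

Suppose she has carried no specialist and seen no news. The last two hypotheses are equally likely, and no other is more likely, so each hypothesis has probability at most 1/2. A specialist, or any toolkit with several tools, then has expected payoff at most $(Y-c)/2=-YH$. No daily payoff exceeds $Y$, so these choices have negative value. An edge has positive expected payoff, so the optimal value is positive and the empty toolkit is also strictly suboptimal.

An optimal strategy therefore follows some sequence of edges $e_0e_1\cdots$ until news arrives, and then carries the right specialist. Write $h_t=e_0\cdots e_{t-1}$. Under hypothesis $i\le I$, the probability of no news before date $t$ is $\beta^tg_i(h_t)$. Her expected discounted payoff under that hypothesis is

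$$4^iH-\sum_t(\delta\beta)^tg_i(h_t)\big(1-\delta\lambda_{ie_t}+\eta a_{ie_t}\big)=4^iH-1-\eta\sum_t(\delta\beta)^ta_{ie_t}g_i(h_t),$$

since the terms involving $1-\delta\lambda_{ie_t}$ telescope. Under the last two hypotheses her payoff is zero. Overall she receives a constant less

$$\frac\eta{I+2}\sum_t(\delta\beta)^tP_{e_t}(h_t).$$

This sum is nonnegative, and it is zero exactly for the legal sequences, of which there is at least one. News never arrives with probability $2/(I+2)$. ∎

### Proof of Proposition 3

A strategy is a function from finite histories to toolkits. Its payoff and the optimal value can be approximated effectively by truncation, so optimality is arithmetical in the strategy. So is settling, which says that for every $k$ there is a $T$ such that, for all $T'$, the probability of a change between $T$ and $T'$ is at most $1/k$. The set in question is therefore $\Pi^1_1$.

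For hardness we use two classical facts. First, for every $\Pi^1_1$ set there is a uniformly computable family of trees $\mathcal T_k$ of finite sequences of natural numbers, such that $k$ is in the set if and only if $\mathcal T_k$ has no infinite branch (Rogers 1967, Chapter 16). Second, every computable function can be computed by a register machine with the instructions "increment $z$" and "if $z=0$ jump, otherwise decrement $z$" (Minsky 1967).

Allow one more instruction, "add an arbitrary natural number to $z$." Given $k$, build a machine that repeatedly guesses the next entry of a sequence and halts if the sequence has left $\mathcal T_k$. It has an infinite run if and only if $\mathcal T_k$ has an infinite branch.

Translate the machine into a counter graph, with one counter per register and a scratch counter $z'$:

- An increment is an edge, and a halt is a vertex with no outgoing edge.
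- A guess is a vertex with a loop that increments $z$, and an exit edge.
- The zero branch of a test is an edge guarded by $z=0$.
- The other branch decrements $z$ and enters a vertex whose loop moves a unit from $z$ to $z'$. Its exit, guarded by $z=0$, leads to a vertex whose loop moves a unit back. That vertex's exit is guarded by $z'=0$.

The last gadget can be completed only if $z$ was positive, and its net effect is then to decrement $z$. Insert dummy vertices so that there are no other loops. Finally, add a starting vertex with an idle loop and an edge to the first instruction. An infinite legal sequence now exists, and every vertex has at most one loop.

An infinite legal sequence fails to be eventually constant exactly when it takes infinitely many edges that are not loops. Such a sequence exists exactly when the machine has an infinite run. By Lemma 3, every optimal strategy of the associated problem settles if and only if $\mathcal T_k$ has no infinite branch. ∎
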